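\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,comma]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\pmi}{\{-1,1\}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\blocktest}{\texttt{BlockTest}}
\newcommand{\certify}{\texttt{Certify}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Learning DNF Expressions in Polylogarithmic Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jackson proved in 1994 that DNF expressions can be learned in polynomial time with membership
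queries over the uniform distribution. His algorithm and its successors improve a hypothesis in
polynomially many stages, each depending on the one before, and boosting in general cannot be
parallelized. We show that DNF learning can. Our algorithm learns $s$-term DNF over $n$ variables
to error $\eps$ in parallel time $O(\log^2(ns/\eps))$ with $\poly(ns/\eps)$ processors, and its
hypothesis is evaluated within the same bounds. It makes one round of $\poly(s/\eps,\log n)$
queries and works over every product distribution whose marginals are bounded away from $0$ and $1$.

The algorithm uses no boosting. It splits the variables into blocks and certifies that a point is
negative one block at a time, starting from a fixed table of partially blank assignments. Its
analysis rests on a new inequality which shows that the losses incurred in the different blocks
multiply to a polynomial. The same algorithm learns DNF expressions with any number of terms of
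logarithmic length, and learns DNF expressions in the positive-reliable model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The learnability of DNF expressions has been studied since \citet{Valiant84} defined the PAC model.
The main positive result is due to \citet{Jackson97}: with membership queries, $s$-term DNF over
$\pmi^n$ can be learned to error $\eps$ in time $\poly(ns/\eps)$ over the uniform distribution, and
more generally over bounded product distributions.

Once a class is known to be learnable in polynomial time, one can ask whether it is learnable in
polylogarithmic time with polynomially many processors. This line of work was started by
\citet{VitterLin92} for PAC learning and by \citet{BshoutyCleve92} for exact learning with queries.
For DNF expressions in Jackson's setting the answer has, to our knowledge, remained unknown. The
existing algorithms fall into two groups, and neither provides it.

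The algorithms in the first group do polynomial work but are sequential. Jackson's algorithm finds
a parity with advantage $\Omega(1/s)$ and boosts it for $O(s^2\log(1/\eps))$ stages. The
improvements of \citet{KlivansServedio03}, \citet{BJT04} and \citet{Feldman07} also use boosting.
\citet{KST09} and \citet{Feldman12} need only the large low-degree Fourier coefficients of the
target, which can be collected in a single round of queries. Turning these coefficients into a
hypothesis is again iterative, and takes $O(s^2/\eps^2)$ updates in the algorithm of
\citet{Feldman12}. There is no generic way to shorten such processes. Black-box boosting from
advantage $\gamma$ needs $(1/\gamma)^{\Omega(1)}$ rounds even when polynomially many calls to the
weak learner are allowed in each round \citep{LongServedio13,KarbasiLarsen24,LWY24}.

The algorithms in the second group parallelize easily but do superpolynomial work. One can examine
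all $n^{O(\log(s/\eps))}$ short terms at once \citep{Verbeurgt90}. One can also estimate the
$(s/\eps)^{O(\log\log(s/\eps)\log(1/\eps))}$ Fourier coefficients on which the target is concentrated
\citep{Mansour95}. A sharper concentration bound can make the latter approach polynomial for
constant $\eps$. It cannot do so for $\eps=1/s$, since the Tribes function then has no
approximation with polynomially many coefficients.

\subsection{Our Results}

We show that DNF expressions are efficiently learnable in parallel for the whole range of $\eps$.
A product distribution is called \emph{$c$-bounded} here if every variable takes each of its two values
with probability at least $c$.

\begin{theorem}
\label{th:main}
Let $c\in(0,1/2]$ be a constant. There is a membership query algorithm that, over every
$c$-bounded product distribution on $\pmi^n$, learns $s$-term DNF expressions to error $\eps$ with
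probability at least $1-\delta$. For $N=ns/(\eps\delta)$, it runs in parallel time $O(\log^2N)$
with $\poly(N)$ processors, and its hypothesis can be evaluated within the same bounds. It makes
$\poly(s/(\eps\delta),\log n)$ queries, all in one round.
\end{theorem}

The hypothesis is not a DNF expression, and we have not optimized the degree of the polynomials.

To describe the algorithm, let $w=O(\log N)$ be the length beyond which terms can be ignored. A
point $x$ is certainly negative if, for every set of $w$ coordinates, some known negative point
agrees with $x$ on that set. Checking this directly takes about $n^w$ steps. Instead we split the
variables at random into $m$ blocks, so that a given term is likely to have at most $k=O(\log w)$
variables in each block, where $mk=O(w)$. We then apply the check within one block. The point $x$
is negative if, for every $k$ coordinates of the last block, we can rewrite the rest of that block
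and obtain a negative point. The rewritten points are certified recursively in the other blocks.
The new contents of the blocks come from lists drawn in advance. After $m$ steps nothing of $x$
remains, so the labels needed at the bottom can be queried before $x$ is known.

The size of this table is the product of the lengths of $m$ lists, so a typical list can have only
$2^{O(k)}$ entries. The difficulty is that negative points may form only a $2^{-w}$ fraction of the
rewritings, and this can happen in every block at once (Remark~\ref{rem:blanks}). We resolve this
by leaving a random half of each rewritten block \emph{blank} until the bottom of the recursion.
Our main structural result (Th.~\ref{th:structure}) says that, for almost every negative point,
the probabilities of success in the $m$ blocks then multiply to $2^{-O(w)}$ in a suitable
averaged sense. It holds for every Boolean function and every product distribution, and its proof
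is elementary.

Two further steps give an algorithm. First, the check within a block still ranges over $n^k$ sets.
We replace it by a search of depth $k$ that follows estimated influences (Lemma~\ref{lem:test}).
Second, the blocks that need long lists depend on $x$. We therefore store every way of dividing a
total budget of $O(w)$ among the blocks (Th.~\ref{th:certify}). The analysis never uses that the
target is a DNF expression. As a result we also obtain parallel learners for DNF with unboundedly
many short terms (Cor.~\ref{cor:width}) and for the positive-reliable model of \citet{KKM09}
(Cor.~\ref{cor:reliable}).

\medskip\noindent{\bf Related work.}
Lemma~\ref{lem:reverse} is a form of reverse hypercontractivity \citep{Borell82,MOS13}.
Lemma~\ref{lem:block} combines it with an argument about the first satisfied term under a
restriction that fixes half of the variables. The closest precedent we know is the decision list
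compression theorem of \citet{LWZ20}, which combines such restrictions with ordinary
hypercontractivity. The new feature of our inequality is that both sides have the same form, so
it can be chained over many blocks with no loss in the exponent.

The test for one block uses the fact that the average of a function over a short term is governed
by its low-degree Fourier coefficients \citep{BFJKMR94,KST09,Feldman12}. It measures low-degree
weight with correlated pairs of points, as in \citet{BMOS05}. The random split is a variant of
color-coding \citep{AYZ95}. The recursion resembles the decoding of product codes \citep{Elias54},
and the shared budget resembles the sparse grids of \citet{Smolyak63}. Non-adaptive learning of DNF
with $\poly(s/\eps,\log n)$ queries, followed by sequential computation, is due to
\citet{Feldman07}. A recent preprint \citep{Agnostic27} treats agnostic learning of DNF with
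queries; we do not use its results.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:structure} defines the score of a point and bounds it from below on negative
points. Section~\ref{sec:construct} shows how to test the score in parallel.
Section~\ref{sec:apps} derives the learning results.

\section{Preliminaries}
\label{sec:prelims}

Logarithms are base $2$ and $[n]=\{1,\ldots,n\}$. We write $x_I$ for the restriction of $x$ to a
set $I$ of coordinates. Targets are functions $f:\pmi^n\to\zo$, and $F=1-f$ is the indicator of the
negative points. A term is an \emph{implicant} of $f$ if $f=1$ on every point that satisfies it.
Constants in $O(\cdot)$ may depend on $c$ and on nothing else.

\medskip\noindent{\bf Parallel PAC learning.}
The learner can draw independent points from the distribution $D$ and can query $f$ at points of
its choice. It must output a hypothesis $h$ such that $\pr_{x\sim D}[h(x)\ne f(x)]\le\eps$ with
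probability at least $1-\delta$. Our learner knows $c$ but need not know $D$. We use a randomized
PRAM with concurrent reads and words of logarithmic length, whose processors may call the oracles
simultaneously. Sums, prefix sums and ranks of $T$ numbers take time $O(\log T)$ with $\poly(T)$
processors. We require the evaluation of $h$ to meet the same bounds as the learner. Without this
requirement, a non-adaptive learner could simply postpone its sequential computation until $h$ is
evaluated.

\medskip\noindent{\bf Partial assignments.}
Fix a $c$-bounded product distribution $D$ and let $\Omega=\{-1,1,*\}$. A \emph{random partial
assignment} $u\in\Omega^B$ to a set $B\subseteq[n]$ is obtained by drawing the coordinates in $B$
from $D$ and replacing each one by the blank $*$ independently with probability $1/2$. In
expectations, $x$ always has distribution $D$, and $u$ and $z$ are random partial assignments. Let
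$\lambda$ be the power of $2$ in $(c/4,c/2]$. Each coordinate of $u$ takes each of its three values
with probability at least $\lambda$.

A \emph{random completion} of $u$ fills in the blanks according to $D$. For $\phi:\pmi^B\to\R$, let
$\bar\phi(u)$ be the expectation of $\phi$ on a random completion of $u$.

\medskip\noindent{\bf Fourier decomposition.}
Every $g:\Omega^B\to\R$ has an orthogonal decomposition $g=\sum_{S\subseteq B}g^S$ such that
$\E[g\mid u_T]=\sum_{S\subseteq T}g^S$ for all $T\subseteq B$ \citep[Ch.~8]{ODonnell14}. In particular,
\begin{equation}
\label{eq:variance}
\Var\big[\E[g\mid u_T]\big]=\sum_{\emptyset\ne S\subseteq T}\|g^S\|_2^2 .
\end{equation}
We use the General Hypercontractivity Theorem in the following form.

\begin{theorem}[{\citealp[Ch.~10]{ODonnell14}}]
\label{th:hc}
Let $g$ be a real function on a product of finite probability spaces, in each of which every
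outcome has probability at least $\lambda$. If $q>2$ and $0\le r\le\lambda^{1-2/q}/(q-1)$, then
$\sum_S r^{|S|}\|g^S\|_2^2\le\|g\|_{q/(q-1)}^2$.
\end{theorem}

If $g$ has range in $[0,1]$ and mean $\mu$, and $0<r<\lambda/2$, then the choice $q=\lambda/r$ gives
\begin{equation}
\label{eq:hc}
\sum_S r^{|S|}\|g^S\|_2^2\le\mu^{2-2r/\lambda}.
\end{equation}

\section{Structural Conditions for Certification}
\label{sec:structure}

In this section we define a score that vanishes on every implicant with few variables in each
block, and prove that it is not too small on most negative points. Fix an integer $k\ge1$ and a
partition of $[n]$ into blocks $B_1,\ldots,B_m$, some of which may be empty. For
$\psi:\Omega^B\to\R$ and $x\in\pmi^B$ let
\[
(\M\psi)(x)=\min_{I\subseteq B,\ |I|\le k}\E_u[\psi(u)\mid u_I=x_I].
\]

\begin{definition}
\label{def:score}
For $0\le j\le m$, a point $x\in\pmi^n$ and a partial assignment $z$ to
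$B_{j+1}\cup\cdots\cup B_m$, define $V_j(x,z)\in[0,1]$ by $V_0(x,z)=\bar F(z)$ and
\[
V_j(x,z)=\min_{I\subseteq B_j,\ |I|\le k}\ \E_{u\in\Omega^{B_j}}\big[V_{j-1}(x,(u,z))\mid u_I=x_I\big].
\]
For $j=m$ the assignment $z$ is empty. We write $V(x)$ for this value and call it the
\emph{score} of $x$.
\end{definition}

Note that $V_j$ depends on $x$ only through its first $j$ blocks. The score is the value of a
game. For $j=m,\ldots,1$, an adversary freezes at most $k$ coordinates of $x$ in block $j$, and the
rest of that block is replaced by a random partial assignment. At the end all the blanks are filled in.
The adversary tries to minimize the probability that the result is negative.

\begin{lemma}
\label{lem:sound}
If $x$ satisfies an implicant $t$ of $f$ that has at most $k$ variables in each block, then
$V(x)=0$.
\end{lemma}
\begin{proof}
We show by induction on $j$ that $V_j(x,z)=0$ whenever $z$ agrees with $x$ on the variables of $t$
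in $B_{j+1}\cup\cdots\cup B_m$. For $j=0$, every completion of $z$ satisfies $t$. For $j\ge1$, take
$I$ to be the set of variables of $t$ in $B_j$.
\end{proof}

To bound the score from below we first consider one block in which nothing is frozen.

\begin{lemma}
\label{lem:reverse}
For all $\phi:\pmi^B\to[0,\infty)$ and $\psi:\Omega^B\to(0,\infty)$,
\[
\E_x\sqrt{\frac{\phi(x)}{\E[\psi]}}\ \le\ \E_u\sqrt{\frac{\bar\phi(u)}{\psi(u)}}\ .
\]
\end{lemma}
\begin{proof}
Suppose first that $|B|=1$. Let $\alpha=\E[\phi^{1/3}]$ and $\beta=\E[\phi]^{1/3}$, so that
$\E[\bar\phi^{1/3}]=(\alpha+\beta)/2$. Write $\phi^{1/2}=(\phi^{1/3})^{3/4}\phi^{1/4}$. H\"older's
inequality and the inequality of arithmetic and geometric means give
\[
\E[\phi^{1/2}]\le(\alpha\beta)^{3/4}\le\Big(\frac{\alpha+\beta}{2}\Big)^{3/2}=\E[\bar\phi^{1/3}]^{3/2}.
\]
A second application of H\"older's inequality gives
$\E[\bar\phi^{1/3}]\le\E[(\bar\phi/\psi)^{1/2}]^{2/3}\,\E[\psi]^{1/3}$. Together these prove the
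claim for one coordinate.

Now let $B=[\ell]$. For $0\le i\le\ell$ let $\psi_i(u_{i+1},\ldots,u_\ell)$ be the expectation of
$\psi$ over its first $i$ coordinates, and let
\[
P_i=\E_{x,u}\sqrt{\frac{\bar\phi(x_1,\ldots,x_i,u_{i+1},\ldots,u_\ell)}{\psi_i(u_{i+1},\ldots,u_\ell)}}\ .
\]
Fixing $x_1,\ldots,x_{i-1},u_{i+1},\ldots,u_\ell$ and applying the one-coordinate case to coordinate
$i$ shows that $P_i\le P_{i-1}$. Hence $P_\ell\le P_0$, which is the claim.
\end{proof}

The next lemma shows that freezing $k$ coordinates costs a factor of only $2^k$, although the
adversary has about $|B|^k$ choices.

\begin{lemma}
\label{lem:block}
For all $\phi:\pmi^B\to[0,\infty)$ and $\psi:\Omega^B\to(0,\infty)$,
\[
\E_x\sqrt{\frac{\phi(x)}{(\M\psi)(x)}}\ \le\ 2^k\,\E_u\sqrt{\frac{\bar\phi(u)}{\psi(u)}}\ .
\]
\end{lemma}
\begin{proof}
Let $t$ range over the terms on $B$ of length $|t|\le k$, including the empty term. Write
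$u\models t$ if $u$ gives every variable of $t$ a non-blank value that satisfies its literal. Put
$a_t=\E[\psi(u)\mid u\models t]$ and order the terms by non-decreasing $a_t$. Let $X_t$ be the set
of points whose first satisfied term is $t$. These sets partition $\pmi^B$, and $\M\psi=a_t$ on
$X_t$. With $\phi_t=\phi\cdot\one_{X_t}$, the left side of the claim is therefore
$\sum_t\E_x\sqrt{\phi_t(x)/a_t}$.

Fix the variables of $t$ to their satisfying values and apply Lemma~\ref{lem:reverse} to the other
variables. This gives
\[
\E_x\Big[\sqrt{\phi_t(x)/a_t}\ \Big|\ x\models t\Big]\le
\E_u\Big[\sqrt{\bar\phi_t(u)/\psi(u)}\ \Big|\ u\models t\Big].
\]
The function $\phi_t$ vanishes on points that do not satisfy $t$, and
$\pr[x\models t]=2^{|t|}\,\pr[u\models t]$. Hence
\begin{equation}
\label{eq:oneterm}
\E_x\sqrt{\phi_t(x)/a_t}\le2^k\,\E_u\Big[\one[u\models t]\sqrt{\bar\phi_t(u)/\psi(u)}\Big].
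\end{equation}
For each $u$, at most one term contributes to the right side of (\ref{eq:oneterm}). Indeed, suppose
that $u\models t'$ for some $t'$ that precedes $t$. Then every completion of $u$ satisfies $t'$, so
none lies in $X_t$, and $\bar\phi_t(u)=0$. Thus only the first $t$ with $u\models t$ can contribute.
For that term $\bar\phi_t(u)\le\bar\phi(u)$. Summing (\ref{eq:oneterm}) over $t$ proves the lemma.
\end{proof}

We now apply Lemma~\ref{lem:block} to the blocks in turn.

\begin{theorem}
\label{th:structure}
For every $f:\pmi^n\to\zo$, every partition into $m$ blocks and every $\theta>0$,
\[
\pr_x[f(x)=0\text{ and }V(x)\le\theta]\le2^{km}\sqrt{\theta}.
\]
\end{theorem}
\begin{proof}
Let $\gamma>0$ and write $x^j$ for $x_{B_j}$. For $0\le j\le m$ define
\[
Q_j=\E_{x,z}\sqrt{\frac{\bar F(x^1,\ldots,x^j,z)}{V_j(x,z)+\gamma}}\ ,
\]
where $z$ is a random partial assignment to $B_{j+1}\cup\cdots\cup B_m$, independent of $x$. Since
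$V_0=\bar F$, we have $Q_0\le1$. For $j\ge1$, fix $x^1,\ldots,x^{j-1}$ and $z$, and let
\[
\phi(x^j)=\bar F(x^1,\ldots,x^j,z),\qquad\psi(u)=V_{j-1}(x,(u,z))+\gamma .
\]
Then $\bar\phi(u)=\bar F(x^1,\ldots,x^{j-1},u,z)$ and $(\M\psi)(x^j)=V_j(x,z)+\gamma$. Applying
Lemma~\ref{lem:block} and averaging over the fixed values gives $Q_j\le2^kQ_{j-1}$. Therefore
$Q_m\le2^{km}$. The quantity averaged in $Q_m$ is at least $(\theta+\gamma)^{-1/2}$ whenever
$f(x)=0$ and $V(x)\le\theta$. The theorem follows from Markov's inequality by letting $\gamma\to0$.
\end{proof}

\begin{remark}
\label{rem:blanks}
The theorem fails without blanks. Let $D$ be uniform and let $F$ be the conjunction of $w$ parity
constraints on disjoint sets, each set having one variable in every block. Suppose that $u$ in
Definition~\ref{def:score} were a full assignment. By induction on $j$, we would have
$V_j(x,z)\le2^{-wj}F(x^1,\ldots,x^j,z)$: the adversary freezes the variable of a violated
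constraint if there is one, and freezes nothing otherwise. All negative points would then have
score at most $2^{-wm}$, although their total probability is $2^{-w}$.
\end{remark}

\section{Construction of a Parallel Test for the Score}
\label{sec:construct}

By Lemma~\ref{lem:sound} and Theorem~\ref{th:structure}, it suffices to distinguish points of score
$0$ from points of score at least $2^{-L}$, for a suitable $L=O(w)$. Estimating each of the $m$
nested expectations to accuracy $2^{-L}$ would take $2^{\Omega(Lm)}$ queries. To do better, observe
that an expectation of size $2^{-b}$ is witnessed, for some $e$, by values of size about $2^{-e}$
that occur with probability about $2^{e-b}$. Finding such values costs $2^{O(b-e)}$ samples, and
verifying each of them recursively costs $2^{O(e)}$. The exponents therefore telescope, apart from
an overhead of $O(k)$ for each block.

Let $w\ge\log\log(4n)$ be an integer. For the rest of the paper we set
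\[
k=\lceil\log(6w\log(2n))\rceil,\qquad m=\min\{2^i : i\ge0\text{ an integer},\ 2^i\ge6w/k\},\qquad L=2mk+4w,
\]
\[
\kappa=k\log(1/\lambda)+\lceil\log(L+m+1)\rceil+3,\qquad\Delta=L+m+\kappa,\qquad\zeta=2^{-\Delta-3}.
\]
These parameters satisfy
\begin{equation}
\label{eq:params}
mk=O(w),\qquad\kappa=O(k),\qquad\Delta=O(w),\qquad w+\log n=2^{O(k)},\qquad k^3=O(w+\log n).
\end{equation}

\subsection{A Test for One Block}

Let $B\subseteq[n]$, and let $A_d:\Omega^B\to[0,1]$ be functions indexed by some integers
$d\in[\Delta]$. A \emph{probe} of $A_d$ at $u$ returns a fresh random bit with mean $A_d(u)$.

\begin{lemma}
\label{lem:test}
There is a randomized procedure \blocktest{} that probes each $A_d$ at $2^{O(k+d)}$ points, chosen
without knowledge of $x$ or of the functions. Given the answers and any fixed $x\in\pmi^B$, it
behaves as follows with probability at least $1-\zeta$.
\begin{enumerate}
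\item[(a)] It accepts if for every $I\subseteq B$ with $|I|\le k$ there is a $d$ with
$\E\big[A_d(u)\one[u_I=x_I]\big]\ge2^{-d}$.
\item[(b)] It rejects if there is an $I^*\subseteq B$ with $|I^*|\le k$ such that
$\E[A_d(u)\mid u_{I^*}=x_{I^*}]\le\zeta$ for every $d$.
\end{enumerate}
It runs in parallel time $O(k(w+\log n))$ with $\poly(n2^w)$ processors.
\end{lemma}
\begin{proof}
For each $d$ let $\rho_d$ be the power of $2$ with
$\frac{\lambda k}{16(k+d)}<\rho_d\le\frac{\lambda k}{8(k+d)}$, and set
\[
\tau_d=\frac{(\rho_d\lambda)^k}{4k},\qquad
\eta_d=\frac{\tau_d4^{-d}}{64},\qquad
H_d=\Big\lceil\frac{2^{k+1}}{\rho_d\tau_d}\Big\rceil,\qquad
M_d=\Big\lceil\frac{2}{(\rho_d\eta_d)^2}\ln\frac{2\Delta(n+1)^{k+1}}{\zeta}\Big\rceil .
\]
Since $(1+d/k)^k\le\exp(d)$, we have $\rho_d^{-k}=2^{O(k+d)}$. With (\ref{eq:params}) this gives
$M_d=2^{O(k+d)}$.

\smallskip\noindent\emph{The procedure.}
For each $d$ draw $M_d$ independent triples $(u,R,u')$, called $d$-triples. Here $u\in\Omega^B$ is
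a random partial assignment, and $R$ contains each element of $B$ independently with probability
$\rho_d$. The assignment $u'$ equals $u$ on $R$ and is drawn afresh elsewhere. Probe $A_d$ at $u$
and at $u'$, and call the answers $y$ and $y'$.

Given $x$, we explore subsets of $B$, starting from the empty set. A set $I$ is explored as follows.
\begin{enumerate}
\item For each $d$ compute the fraction $\tilde\mu_{d,I}$ of $d$-triples with $y=1$ and $u_I=x_I$.
Choose the smallest $d$ with $\tilde\mu_{d,I}\ge2^{-d-1}$. If there is none, reject.
\item If $|I|<k$, call a $d$-triple \emph{live} if $y=y'=1$ and $u_I=u'_I=x_I$. Rank the coordinates
$i\in B\setminus I$ by the number of live triples with $i\in R$, largest first. Explore $I\cup\{i\}$
for the first $H_d$ coordinates, or for all of them if there are fewer.
\end{enumerate}
The procedure accepts if no explored set causes a rejection.

We have $1/\rho_d=O(w)$ and $\log w\le k$, so $H_d=2^{O(k^2)}$. By (\ref{eq:params}), at most
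$2^{O(k^3)}\le\poly(n2^w)$ sets are explored. Sets of equal size are explored simultaneously, using
only counting and ranking. This proves the resource bounds.

\smallskip\noindent\emph{The estimates.}
For given $d$ and $I$, omit the subscript $d$ from the parameters and define
\[
g(u)=A_d(u)\one[u_I=x_I],\qquad\mu=\E[g],\qquad J_i=\sum_{S\ni i}\rho^{|S|-1}\|g^S\|_2^2 .
\]
The expectation of $\tilde\mu_{d,I}$ is $\mu$. Let $\tilde J_i$ be the average over the $d$-triples of
\[
\one[\text{the triple is live}]\cdot\frac{\one[i\in R]-\rho}{\rho(1-\rho)}\ .
\]
Conditioned on $R$, a triple is live with probability
$\E[g(u)g(u')\mid R]=\sum_{S\subseteq R}\|g^S\|_2^2$. The expectation of
$\one[S\subseteq R](\one[i\in R]-\rho)$ is $\rho^{|S|}(1-\rho)$ if $i\in S$, and is $0$ otherwise. Hence
$\E[\tilde J_i]=J_i$. Note that step~2 ranks the coordinates by $\tilde J_i$.

All the averaged variables lie in $[-1/\rho,1/\rho]$. By Hoeffding's inequality, each estimate
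errs by more than $\eta$ with probability at most $2\exp(-M\rho^2\eta^2/2)$. Over all $d$, all $I$
with $|I|\le k$ and all $i$, there are at most $\Delta(n+1)^{k+1}$ estimates. So with probability at
least $1-\zeta$ each of them is within the corresponding $\eta_d$ of its expectation. Assume that
this event holds.

Under the hypothesis of (a), every $I$ has a $d$ with $\tilde\mu_{d,I}\ge2^{-d}-\eta_d\ge2^{-d-1}$.
The procedure therefore accepts.

\smallskip\noindent\emph{Proof of (b).}
Let $I\subseteq I^*$ be an explored set that does not cause a rejection. We show that $I\ne I^*$ and
that $I\cup\{i\}$ is explored for some $i\in I^*\setminus I$. Since the empty set is explored, it
follows that the procedure rejects.

Let $d$ be the index chosen at $I$. Then $\mu\ge2^{-d-1}-\eta\ge2^{-d-2}\ge2\zeta$, and consequently
$\eta\le\tau\mu^2/4$. Put $T=I^*\setminus I$. We have
\[
\E[g\mid u_T=x_T]=\pr[u_I=x_I]\cdot\E[A_d\mid u_{I^*}=x_{I^*}]\le\zeta\le\mu/2 .
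\]
In particular $T$ is not empty, so $|I|<k$ and step~2 is executed. The event $u_T=x_T$ has
probability at least $\lambda^k$, so $\Var[\E[g\mid u_T]]\ge\lambda^k\mu^2/4$. By
(\ref{eq:variance}), $\sum_{i\in T}J_i\ge(\rho\lambda)^k\mu^2/4$. Hence some $i\in T$ has
$J_i\ge\tau\mu^2$.

It remains to check that this $i$ is among the first $H$ coordinates. Using $|S|\le2^{|S|}$, then
(\ref{eq:hc}) with $r=2\rho$, and finally $\mu\ge2^{-d-2}$ and $4\rho/\lambda\le k/(2(k+d))$, we get
\[
\sum_{i'\in B}J_{i'}\le\frac1\rho\sum_S(2\rho)^{|S|}\|g^S\|_2^2
\le\frac{\mu^{2-4\rho/\lambda}}{\rho}\le\frac{2^k\mu^2}{\rho}\ .
\]
Every $i'$ with $\tilde J_{i'}\ge\tilde J_i$ has $J_{i'}\ge\tau\mu^2-2\eta\ge\tau\mu^2/2$. There are
therefore at most $2^{k+1}/(\rho\tau)\le H$ such coordinates, including $i$ itself. So $I\cup\{i\}$
is explored.
\end{proof}

\subsection{Combining the Blocks}

\begin{theorem}
\label{th:certify}
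There is a randomized algorithm that, given a partition $B_1,\ldots,B_m$ and oracle access to any
$f:\pmi^n\to\zo$, makes $2^{O(w)}$ non-adaptive queries and outputs a function $Z:\pmi^n\to\zo$. For
every $x$,
\[
V(x)=0\ \Longrightarrow\ \pr[Z(x)=1]\le\zeta,\qquad\quad
V(x)\ge2^{-L}\ \Longrightarrow\ \pr[Z(x)=1]\ge1-\zeta .
\]
Both the algorithm and the evaluation of $Z$ take parallel time $O(w(w+\log n))$ with $\poly(n2^w)$
processors. The evaluation makes no oracle calls.
\end{theorem}
\begin{proof}
We define a recursive procedure $\certify_j(b,z)$ that accepts or rejects $x$. Its arguments are an
integer budget $1\le b\le L+m-j$ and a partial assignment $z$ to $B_{j+1}\cup\cdots\cup B_m$. Every
call uses fresh randomness.
\begin{itemize}
\item $\certify_0(b,z)$ queries $f$ on $2^b(\Delta+3)$ random completions of $z$. It accepts if one of
them is negative.
\item For $j\ge1$, $\certify_j(b,z)$ runs \blocktest{} on the block $B_j$ and the point $x_{B_j}$. It
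uses the indices $d=b-e+\kappa$ for $e\in[b+1]$, all of which lie in $[\Delta]$. A probe of
$A_{b-e+\kappa}$ at $u$ is answered by a call to $\certify_{j-1}(e,(u,z))$.
\end{itemize}
Thus $A_{b-e+\kappa}(u)$ is the probability that $\certify_{j-1}(e,(u,z))$ accepts $x$. We set $Z(x)=1$
if $\certify_m$, called with budget $L$ and the empty assignment, accepts $x$.

The points probed by \blocktest{} depend neither on $x$ nor on any answers. The whole tree of
calls, including the queries at its leaves, can therefore be drawn in advance. The algorithm draws
this tree, makes all the queries in one round, and stores the tree and the answers. They determine
$Z$, which is evaluated from the leaves up.

\smallskip\noindent\emph{Correctness.}
Fix $x$. We prove by induction on $j$ that $\certify_j(b,z)$ accepts with probability at most $\zeta$
if $V_j(x,z)=0$, and with probability at least $1-\zeta$ if $V_j(x,z)\ge2^{-b}$. For $j=0$ this
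follows from $V_0(x,z)=\bar F(z)$. Let $j\ge1$ and write $v(u)=V_{j-1}(x,(u,z))$.

Suppose that $V_j(x,z)=0$. Then there is an $I^*\subseteq B_j$ with $|I^*|\le k$ such that $v(u)=0$
whenever $u_{I^*}=x_{I^*}$. By induction, $A_d(u)\le\zeta$ for all such $u$ and all $d$. So
Lemma~\ref{lem:test}(b) applies.

Suppose that $V_j(x,z)\ge2^{-b}$, and let $I\subseteq B_j$ with $|I|\le k$. Then
$\E[v\mid u_I=x_I]\ge2^{-b}$. Since $0\le v\le1$,
\[
v\le2^{-b-1}+\sum_{e=1}^{b+1}2^{1-e}\,\one[v\ge2^{-e}].
\]
Hence there is an $e\in[b+1]$ with $\pr[v\ge2^{-e}\mid u_I=x_I]\ge2^{e-b-2}/(b+1)$. Let
$d=b-e+\kappa$. By induction, $A_d(u)\ge1/2$ whenever $v(u)\ge2^{-e}$. Therefore
\[
\E\big[A_d(u)\one[u_I=x_I]\big]\ge\frac{\lambda^k\,2^{e-b-3}}{b+1}\ge2^{-d},
\]
by the definition of $\kappa$. So Lemma~\ref{lem:test}(a) applies.

\smallskip\noindent\emph{Resources.}
Group the leaves of the tree by the sequence of budgets $L=b_m,b_{m-1},\ldots,b_0$ on the path from
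the root. There are at most $(L+m)^m\le2^{\kappa m}=2^{O(w)}$ sequences. For a fixed sequence, the
branching at level $j$ is at most $2^{C(k+d_j)}$, where $d_j=b_j-b_{j-1}+\kappa$ and $C$ is the
constant from Lemma~\ref{lem:test}. The exponents telescope:
\[
\sum_{j=1}^m(k+d_j)=m(k+\kappa)+L-b_0=O(w).
\]
Thus the tree has $2^{O(w)}$ leaves. Each leaf makes at most $2^{L+m}(\Delta+3)=2^{O(w)}$ queries.
The tree is drawn and evaluated one level at a time, with all the calls on a level handled in
parallel. A level takes time $O(k(w+\log n))$, and $mk=O(w)$.
\end{proof}

\section{Applications to Learning DNF Expressions}
\label{sec:applications}
\label{sec:apps}

All our applications follow from one statement about an arbitrary Boolean function.

\begin{theorem}
\label{th:general}
Let $c\in(0,1/2]$ be a constant. There is an algorithm that, given an integer $w\ge\log\log(4n)$,
samples from a $c$-bounded product distribution $D$ and oracle access to any $f:\pmi^n\to\zo$, makes
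$2^{O(w)}$ non-adaptive queries and outputs a random hypothesis $h$ such that
\begin{enumerate}
\item[(i)] $\pr_h[h(x)=0]\le2^{1-w}$ for every $x$ that satisfies an implicant of $f$ of length at most $w$;
\item[(ii)] $\pr_{h,\,x\sim D}[f(x)=0\text{ and }h(x)=1]\le2^{-w}$.
\end{enumerate}
Both the algorithm and the evaluation of $h$ take parallel time $O(w(w+\log n))$ with $\poly(n2^w)$
processors.
\end{theorem}
\begin{proof}
Draw $w$ independent partitions, each of which places every variable in an independent, uniformly
random block. Run the algorithm of Theorem~\ref{th:certify} on all of them in parallel, obtaining
$Z_1,\ldots,Z_w$. Let $h(x)=0$ if $Z_1(x)=\cdots=Z_w(x)=1$, and let $h(x)=1$ otherwise. The resource
bounds are immediate.

For (i), let $t$ be the implicant. In one partition, the probability that some block contains more
than $k$ variables of $t$ is at most
\[
m\binom{w}{k+1}m^{-k-1}\le m\Big(\frac{3w}{(k+1)m}\Big)^{k+1}\le m2^{-k-1}\le\frac12 .
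\]
Here we used $mk\ge6w$, and $m\le2^k$, which holds because $2^k\ge6w$. So with probability at least
$1-2^{-w}$, Lemma~\ref{lem:sound} gives $V(x)=0$ for at least one of the partitions. For the first
such partition, $Z(x)=1$ with probability at most $\zeta\le2^{-w}$.

For (ii), Theorems~\ref{th:structure} and~\ref{th:certify} show that for each $i\in[w]$,
\[
\pr[f(x)=0\text{ and }Z_i(x)=0]\le2^{km-L/2}+\zeta\le2\cdot4^{-w}.
\]
A union bound over $i$ gives $2w4^{-w}\le2^{-w}$.
\end{proof}

\subsection{Learning with Membership Queries}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Theorem~\ref{th:general} with
\[
w=\Big\lceil\frac1c\ln\frac{4s\log(4n)}{\eps\delta}\Big\rceil .
\]
Since $c\le1/2$, we have $2^{-w}\le(1-c)^w\le\eps\delta/(4s\log(4n))$. In particular
$w\ge\log\log(4n)$. A random point satisfies a term of $f$ of length greater than $w$ with
probability at most $s(1-c)^w$. Every other positive point satisfies an implicant of length at most
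$w$. The expected error of $h$ is therefore at most
\[
s(1-c)^w+2^{1-w}+2^{-w}\le\eps\delta .
\]
By Markov's inequality, the error exceeds $\eps$ with probability at most $\delta$. Finally,
$2^{O(w)}=\poly(s/(\eps\delta),\log n)$ and $w+\log n=O(\log N)$.
\end{proof}

The number of terms was used only to discard the long ones. If there are no long terms, we get the
following bound.

\begin{corollary}
\label{cor:width}
Over every $c$-bounded product distribution, DNF expressions with any number of terms of length at
most $\ell$ are learnable to error $\eps$, with probability at least $1-\delta$, from one round of
membership queries. Learning and evaluation take parallel time $O(\log^2N')$ with $\poly(N')$
processors, where $N'=n2^\ell/(\eps\delta)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:general} with $w=\max\{\ell,\lceil\log(3\log(4n)/(\eps\delta))\rceil\}$. The
expected error is at most $3\cdot2^{-w}\le\eps\delta$.
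\end{proof}

\subsection{Positive-Reliable Learning}

In the positive-reliable model of \citet{KKM09} the target is arbitrary. The hypothesis must have
almost no false positives, and must compete on false negatives with the best DNF expression that has
no false positives. They gave a sequential polynomial-time query algorithm for this task over the
uniform distribution. Our algorithm solves it in parallel.

\begin{corollary}
\label{cor:reliable}
Let $f:\pmi^n\to\zo$ be arbitrary and let $D$ be a $c$-bounded product distribution. Let
$\mathrm{opt}$ be the minimum of $\pr_D[f=1,\,g=0]$ over all $s$-term DNF expressions $g\le f$. With
probability at least $1-\delta$, the algorithm of Theorem~\ref{th:main} outputs a hypothesis $h$ with
\[
\pr_D[f=0,\,h=1]\le\eps\qquad\text{and}\qquad\pr_D[f=1,\,h=0]\le\mathrm{opt}+\eps .
\]
\end{corollary}
\begin{proof}
Let $g$ attain the minimum. Every term of $g$ is an implicant of $f$. The calculation in the proof of
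Theorem~\ref{th:main} therefore bounds the expectation of $\pr_D[f=0,\,h=1]+\pr_D[g=1,\,h=0]$ by
$\eps\delta$. With probability at least $1-\delta$ this sum is at most $\eps$, which implies both
inequalities.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(1995)]{AYZ95}
N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42(4), 1995.

\bibitem[arXiv:2612.45248(2027)]{Agnostic27}
\emph{Efficient agnostic learning of DNFs with queries}. Preprint, arXiv:2612.45248, 2027.

\bibitem[Blum et~al.(1994)]{BFJKMR94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and
characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Borell(1982)]{Borell82}
C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift},
180, 1982.

\bibitem[Bshouty and Cleve(1992)]{BshoutyCleve92}
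N.~Bshouty and R.~Cleve. On the exact learning of formulas in parallel. In \emph{FOCS}, 1992.

\bibitem[Bshouty et~al.(2004)]{BJT04}
N.~Bshouty, J.~Jackson, and C.~Tamon. More efficient PAC-learning of DNF with membership queries
under the uniform distribution. \emph{Journal of Computer and System Sciences}, 68(1), 2004.

\bibitem[Bshouty et~al.(2005)]{BMOS05}
N.~Bshouty, E.~Mossel, R.~O'Donnell, and R.~Servedio. Learning DNF from random walks.
\emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Elias(1954)]{Elias54}
P.~Elias. Error-free coding. \emph{Transactions of the IRE Professional Group on Information
Theory}, 4(4), 1954.

\bibitem[Feldman(2007)]{Feldman07}
V.~Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions.
\emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Feldman(2012)]{Feldman12}
V.~Feldman. Learning DNF expressions from Fourier spectrum. In \emph{COLT}, 2012. arXiv:1203.0594.

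\bibitem[Jackson(1997)]{Jackson97}
J.~Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform
distribution. \emph{Journal of Computer and System Sciences}, 55(3), 1997. Preliminary version in
\emph{FOCS}, 1994.

\bibitem[Kalai et~al.(2009a)]{KKM09}
A.~Kalai, V.~Kanade, and Y.~Mansour. Reliable agnostic learning. In \emph{COLT}, 2009.

\bibitem[Kalai et~al.(2009b)]{KST09}
A.~Kalai, A.~Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.

\bibitem[Karbasi and Larsen(2024)]{KarbasiLarsen24}
A.~Karbasi and K.~G. Larsen. The impossibility of parallelizing boosting. In \emph{ALT}, 2024.

\bibitem[Klivans and Servedio(2003)]{KlivansServedio03}
A.~Klivans and R.~Servedio. Boosting and hard-core set construction. \emph{Machine Learning},
51(3), 2003.

\bibitem[Long and Servedio(2013)]{LongServedio13}
P.~Long and R.~Servedio. Algorithms and hardness results for parallel large margin learning.
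\emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem[Lovett et~al.(2020)]{LWZ20}
S.~Lovett, K.~Wu, and J.~Zhang. Decision list compression by mild random restrictions. In
\emph{STOC}, 2020.

\bibitem[Lyu et~al.(2024)]{LWY24}
X.~Lyu, H.~Wu, and J.~Yang. The cost of parallelizing boosting. In \emph{SODA}, 2024.

\bibitem[Mansour(1995)]{Mansour95}
Y.~Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution.
\emph{Journal of Computer and System Sciences}, 50(3), 1995.

\bibitem[Mossel et~al.(2013)]{MOS13}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geometric and
Functional Analysis}, 23(3), 2013.

\bibitem[O'Donnell(2014)]{ODonnell14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Smolyak(1963)]{Smolyak63}
S.~Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of
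functions. \emph{Soviet Mathematics Doklady}, 4, 1963.

\bibitem[Valiant(1984)]{Valiant84}
L.~Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27(11), 1984.

\bibitem[Verbeurgt(1990)]{Verbeurgt90}
K.~Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In
\emph{COLT}, 1990.

\bibitem[Vitter and Lin(1992)]{VitterLin92}
J.~Vitter and J.-H. Lin. Learning in parallel. \emph{Information and Computation}, 96(2), 1992.

\end{thebibliography}
\end{document}
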